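# Density estimation under multiplicative measurement errors: rates uniform in the estimation point and a Szegő criterion at zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a Hölder density at a point $x_0$ from observations with multiplicative errors. Belomestny and Goldenshluger found two different minimax rates, one for $x_0$ separated away from zero and one for $x_0=0$. We determine the minimax risk up to constants simultaneously for all $x_0\in[0,1]$ and all sample sizes. One formula covers both regimes and the transition between them, for smooth and super-smooth errors. At zero we remove all assumptions on the Mellin transform of the error. The known rate holds if and only if a weighted logarithmic integral of this transform is finite. Otherwise there is an unbounded subpolynomial loss, and we find the order of its logarithm. We also identify the critical number of error moments that excludes this loss.

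## 1. Introduction

**Problem formulation and background.** We observe
$$Y_i=X_i\eta_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $\eta_i$ are independent and positive. The $X_i$ have an unknown density $f$, and the $\eta_i$ have a known density $g$. The observations thus have density
$$f_Y(y)=[f\star g](y)=\mathbb E[\eta^{-1}f(y/\eta)].$$
The target is $f(x_0)$. For a class $\Sigma$ of densities, put
$$\mathcal R_n[\hat f;\Sigma]=\sup_{f\in\Sigma}\big[\mathbb E_f|\hat f-f(x_0)|^2\big]^{1/2},\qquad \mathcal R_n^*[\Sigma]=\inf_{\hat f}\mathcal R_n[\hat f;\Sigma].$$

Uniform errors give the multiplicative censoring model of Vardi [14], where pointwise risks were studied by Brunel et al. [6]. General errors were treated by Belomestny and Goldenshluger [2], whose paper is our starting point. For densities of local Hölder smoothness $\beta$ they established two regimes.

- Let $x_0$ be separated away from zero. If the Mellin transform $\widetilde g(1+i\omega)$ has no zeros and decays like $|\omega|^{-\gamma}$ with $\gamma>1$, the rate is $n^{-\beta/(2\beta+2\gamma+1)}$ [2, Theorems 1 and 2], as in additive deconvolution [7]. For exponential decay their upper bound is $(\ln n)^{-\beta+\epsilon}$, against a lower bound $(\ln n)^{-\beta}$.
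- Let $x_0=0$, and let $g(t)$ behave like $t^{-p}$ near zero, up to a logarithmic factor. The rate is then $n^{-\beta/(2\beta+1+p)}$ times an explicit logarithmic factor [2, Theorems 5 and 6]. The upper bound uses their Assumption [G4], which forbids zeros and faster than Gaussian decay of $\widetilde g$ on the line $\operatorname{Re}z=(1+p)/2$. The lower bound uses a moment of $\eta$. For $p>0$ the two bounds contain different powers of the bound $M$ on $f$.

Later work concerns mainly Mellin–Sobolev classes. Brenner Miguel et al. [4, 5] obtained minimax and adaptive results for global risks and for linear functionals, including $f(x_0)$ at a fixed $x_0>0$. Johannes and Siebel [10] treat such functionals when the error law is unknown. Zeros of the error transform were studied in the additive model in [3, 9]. To our knowledge, two questions have remained open for general errors. What is the minimax risk when $x_0$ is small but positive? And is the rate at zero determined by the behavior of $g$ near zero alone?

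**Main contributions.** We answer both questions. Let $H(y)=\mathbb E\min\{1,y/\eta\}$, and suppose that $H(y)\asymp y^{1-p}\ln^d(e/y)$ on $(0,1]$.

First, let $1/D(\omega)$ describe the decay of $\widetilde g$, and let $h_n$ solve $nh_n^{2\beta+2}=H(h_n)$. Theorems 1 and 2 show that, uniformly in $n\ge1$ and $x_0\in[0,1]$,
$$\mathcal R_n^*\asymp (x/N)^\beta,\qquad\text{where}\quad x=\max\{x_0,h_n\},\quad N^{2\beta+1}D^2(N)=\frac{nx^{2\beta+2}}{H(x)}.$$
The two regimes of [2] are the two ends of this formula. For bounded densities it also closes the gap in the super-smooth case.

Second, at $x_0=0$ we assume nothing about $g$ beyond the condition on $H$. Theorems 3 and 4 give
$$c\,e^{cS_n}\Big(\frac{\ln^dn}{n}\Big)^{\frac{\beta}{2\beta+1+p}}\le\mathcal R_n^*\le C\,e^{CS_n}\Big(\frac{\ln^dn}{n}\Big)^{\frac{\beta}{2\beta+1+p}},$$
where $S_n$ is an explicit truncated logarithmic integral of $\widetilde g$. The dependence on $M$ in the two bounds now agrees. In particular, the rate of [2] holds if and only if
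$$\int_{-\infty}^\infty \ln\Big|\widetilde g\Big(\frac{1+p}2+i\omega\Big)\Big|\,\exp\Big\{-\frac{2\pi|\omega|}{2\beta+1+p}\Big\}\,d\omega>-\infty.\tag{1.1}$$
By Theorem 5, condition (1.1) holds if $\eta$ has a moment of order larger than $\beta+(3p-1)/2$, and this threshold cannot be lowered. The exponent of the rate is always $\beta/(2\beta+1+p)$. The rate itself, however, can differ for two error densities that coincide near zero.

The Mellin transform approach and the linear functional strategy are taken from [2]. Our kernel at zero is built from an outer function, a classical tool going back to Szegő; see [8]. Extremal problems for analytic functions have been used to find minimax rates in other mixture models in [11, 12]. We do not address adaptation to $\beta$.

**Organization of the paper.** Section 2 collects notation and basic facts. Section 3 treats an arbitrary point of $[0,1]$, and Section 4 treats the origin. The theorems are proved in Section 5 and the lemmas in Section 6.

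## 2. Preliminaries

**The Mellin transform.** We write $\widetilde u(z)=\int_0^\infty t^{z-1}u(t)\,dt$. We use the identity $\widetilde{u\star v}=\widetilde u\,\widetilde v$, and the inversion and Parseval formulas
$$u(t)=\frac1{2\pi}\int t^{-s-i\omega}\widetilde u(s+i\omega)\,d\omega,\qquad \int_0^\infty u^2(t)t^{2s-1}dt=\frac1{2\pi}\int|\widetilde u(s+i\omega)|^2d\omega.\tag{2.1}$$
Every transform inverted below takes conjugate values at conjugate points, so its inverse is real. It is convenient to put
$$G(z)=\widetilde g(1-z)=\mathbb E\eta^{-z}.$$

**Small values of the error.** Let
$$m(y)=\mathbb E[\eta^{-1}\mathbf 1\{\eta>y\}],\qquad H(y)=\mathbb E\min\{1,y/\eta\}=\int_0^ym(t)\,dt.$$
The function $H$ is nondecreasing and concave. The following assumption is in force throughout.

**[E1]** For some $p\in[0,1)$ and $d\ge0$, $H(y)\asymp y^{1-p}\ln^d(e/y)$ on $(0,1]$.

Assumption [G3] of [2] says that $g(t)\asymp t^{-p}\ln^{d_0}(1/t)$ near zero, with $d_0\ge0$. It implies [E1] with $d=d_0+\mathbf 1\{p=0\}$. If $\mathbb E\eta^{-1}<\infty$, then [E1] holds with $p=d=0$. We set
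$$s_*=\frac{1-p}2,\qquad W=\beta+1-s_*=\frac{2\beta+1+p}{2}.$$
Since $\mathbb P(\eta\le y)\le H(y)$, the function $G$ is analytic and bounded in $0<\operatorname{Re}z<s$ for every $s<1-p$.

The next assumption is needed only for Theorem 1.

**[E2]** $\sup_{t>0}\,tg(t)/H(t)<\infty$.

It holds if $tg(t)$ is bounded and $g$ either is bounded near zero or satisfies [G3].

**Lemma 1.** *Let $f\le M$.*

1. *We have $\mathbb P(Y\le y)\le H(My)$. For $0\le s<1-p$, the moments $\mathbb EX^{-s}$ and $\mathbb EY^{-s}$ are bounded uniformly in $f$.*
2. *Under [E2], $yf_Y(y)\le CH(y)$ for all $y>0$, with $C=C(g,M)$.*
3. *There is $c=c(g)>0$ such that $m(y)\ge cH(y)/y$ for all sufficiently small $y$.*

**The functional class.** Let $\ell$ be the largest integer strictly smaller than $\beta$.

**Definition 1.** Let $A,\beta,M,r>0$ and $I=[x_0-r,x_0+r]\cap[0,\infty)$. The class $\mathscr H_{x_0}=\mathscr H_{x_0,r}(A,\beta,M)$ consists of the densities $f\le M$ on $[0,\infty)$ that are $\ell$ times continuously differentiable on $I$ and satisfy
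$$\max_{1\le k\le\ell}|f^{(k)}(y)|\le A,\qquad |f^{(\ell)}(y)-f^{(\ell)}(y')|\le A|y-y'|^{\beta-\ell},\qquad y,y'\in I.$$

For $x_0=0$ this is the class of [2, Theorems 5 and 6]. For $x_0>0$, the paper [2] uses a neighborhood proportional to $x_0$ and does not bound $f$. We keep one definition for all points so that $x_0$ may tend to zero.

If $\Pi$ is the Taylor polynomial of degree $\ell$ of $f\in\mathscr H_{x_0}$ at $x_0$, then
$$|f(y)-\Pi(y)|\le\begin{cases}A|y-x_0|^\beta,&y\in I,\\ A'|y-x_0|^\beta,&y\ge0,\end{cases}\tag{2.2}$$
with $A'=A'(A,\beta,M,r)$.

**A window function.** Put $\theta=1/(\beta+4)$ and $Q(z)=c_Q\exp\{-\cos\theta z\}$, where $c_Q>0$ is chosen so that $\int Q(i\omega)\,d\omega=2\pi$. The function $Q$ is entire and has no zeros. Since $\cos1>1/2$,
$$|Q(s+i\omega)|\le c_Q\exp\{-e^{\theta|\omega|}/4\},\qquad|s|\le\beta+4.\tag{2.3}$$
Let $q$ be its inverse Mellin transform. Shifting the line of integration gives
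$$q(1)=1,\qquad\Big|\Big(u\frac d{du}\Big)^kq(u)\Big|\le C_k\min\{u,1/u\}^{\beta+4},\quad k\ge0.\tag{2.4}$$

For an even real Schwartz function $\psi$ with Fourier transform $\widehat\psi$, and for $N\ge1$, define $\psi_N(u)=N\psi(N\ln u)q(u)$. Fourier inversion and (2.3) give, for $|s|<\beta+4$,
$$\widetilde\psi_N(z)=\frac1{2\pi}\int\widehat\psi(v/N)Q(z+iv)\,dv,\qquad|\widetilde\psi_N(s+i\omega)|\le C\exp\{-e^{\theta\Delta}/8\},\tag{2.5}$$
where $\Delta$ is the distance from $\omega$ to $N\operatorname{supp}\widehat\psi$.

## 3. Estimation at an arbitrary point

Let $D:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. Suppose that $D=1$ on $[0,1]$ and that $\ln D(\omega)=O(e^{\epsilon\omega})$ for every $\epsilon>0$. The decay of $G$ is described by the following assumption.

**[E3]** For some $\delta\in(0,s_*)$, $\kappa\ge1$ and $B,\omega_0>0$:

- (a) $|G(s+i\omega)|\ge[BD(\kappa|\omega|)]^{-1}$ for $s_*-\delta\le s\le s_*$ and $|\omega|\ge\omega_0$;
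- (b) $\mathbb E\eta^\delta<\infty$, and $|G(s+i\omega)|\le B/D(|\omega|/\kappa)$ for $s\in\{-\delta,s_*\}$ and all $\omega$.

Part (a) is used for the upper bound and part (b) for the lower bound. Zeros of $G$ with $|\omega|<\omega_0$ are allowed.

### 3.1. Construction of estimator

Define the effective sample size at scale $x$ by
$$T_n(x)=\frac{nx^{2\beta+2}}{H(x)}.$$
This function increases continuously from zero, and $T_n(1)\ge1$. Let $h_n\in(0,1]$ solve $T_n(h_n)=1$. By [E1], $h_n\asymp(n^{-1}\ln^dn)^{1/(2\beta+1+p)}$ for $n\geq 2$.

For $x_0\in[0,1]$ define $x$, $\xi$ and $N\ge1$ by
$$x=\max\{x_0,h_n\},\qquad\xi=x_0/x,\qquad N^{2\beta+1}D^2(N)=T_n(x).\tag{3.1}$$
Note that $\xi=1$ or $N=1$.

**Kernel construction.** Fix an even Schwartz function $\chi$ such that $\widehat\chi$ is real, equals one for $|v|\le1/(4\kappa)$, and vanishes for $|v|\ge1/(2\kappa)$. We make two corrections to $\chi_N$.

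The first makes the kernel reproduce polynomials exactly. Put
$$\widetilde K_1=\widetilde\chi_N+QP_1,$$
where $P_1$ is the polynomial of degree at most $\ell$ for which $\widetilde K_1(1+j)=\xi^j$, $j=0,\dots,\ell$.

The second cancels the zeros of $G$ on the line $\operatorname{Re}z=s_*$. By [E3](a), their total multiplicity $J$ is finite. Let $\tau=N^{-2\beta-1}$ and
$$\widetilde K(z)=\widetilde K_1(z)-\tau^{z-s_*}Q(z)P_2(z).\tag{3.2}$$
Here $P_2$ is the Hermite interpolation polynomial of degree at most $\ell+J$ that vanishes at $1,\dots,\ell+1$ and agrees with $\tau^{s_*-z}\widetilde K_1(z)/Q(z)$ at those zeros, with multiplicities. The inverse transform $K$ satisfies
$$\int_0^\infty K(u)u^j\,du=\xi^j,\qquad j=0,\dots,\ell.\tag{3.3}$$

**Estimator.** Choose $\delta_0\in(0,\delta]$ so small that $(2\beta+1)\delta_0\le1/4$ and all zeros of $G$ in the rectangle
$$\mathcal B=\{z:|\operatorname{Re}z-s_*|\le\delta_0,\ |\operatorname{Im}z|\le\omega_0\}$$
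have real part $s_*$. With $s=s_*-\delta_0/\ln(e/x)$, put
$$L(u)=\frac1{2\pi}\int u^{-s-i\omega}\frac{\widetilde K(s+i\omega)}{G(s+i\omega)}\,d\omega,\qquad\hat f(x_0)=\frac1{nx}\sum_{i=1}^nL(Y_i/x).\tag{3.4}$$

### 3.2. Convergence analysis

Let $\Psi_n(x_0)=(x/N)^\beta$, with $x$ and $N$ as in (3.1).

**Theorem 1.** *Assume [E1], [E2] and [E3](a). There is a constant $C$ such that the estimator (3.4) satisfies*
$$\mathcal R_n[\hat f;\mathscr H_{x_0}]\le C\,\Psi_n(x_0)\qquad\text{for all }n\ge1,\ x_0\in[0,1].$$

**Theorem 2.** *Assume [E1] and [E3](b). There is a constant $c>0$ such that*
$$\mathcal R_n^*[\mathscr H_{x_0}]\ge c\,\Psi_n(x_0)\qquad\text{for all }n\ge1,\ x_0\in[0,1].$$

**Remark 1.**

(i) For smooth errors, $D(\omega)=\omega^\gamma$ on $[1,\infty)$. For $n\ge2$ we get
$$\mathcal R_n^*[\mathscr H_{x_0}]\asymp\begin{cases}\big(n^{-1}\ln^dn\big)^{\frac\beta{2\beta+1+p}},&0\le x_0\le h_n,\\[1mm] \big(n^{-1}x_0^{2\gamma-p}\ln^d(e/x_0)\big)^{\frac\beta{2\beta+2\gamma+1}},&h_n\le x_0\le1.\end{cases}$$

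(ii) For super-smooth errors, $D(\omega)=\exp\{\omega^\gamma-1\}$ on $[1,\infty)$. Since $(x/h_n)^{2\beta+1}\le T_n(x)\le(x/h_n)^{2\beta+2}$, we get
$$\mathcal R_n^*[\mathscr H_{x_0}]\asymp x^\beta\,[\ln(ex/h_n)]^{-\beta/\gamma},\qquad x=\max\{x_0,h_n\}.$$
At a fixed positive point this is $(\ln n)^{-\beta/\gamma}$, without the loss in the exponent in [2, Theorem 4]. At $x_0=n^{-a}$ the rate is polynomial for every $a>0$.

**Example 1 (Beta errors).** Let $g(t)\propto t^{\nu-1}(1-t)^{\gamma-1}$ on $(0,1)$, with $\nu>0$ and $\gamma\ge1$. Then $G(z)\propto\Gamma(\nu-z)/\Gamma(\nu+\gamma-z)$, and Remark 1(i) applies with $p=(1-\nu)_+$ and $d=\mathbf 1\{\nu=1\}$. For uniform errors and $x_0\ge h_n$, the rate is $\big(n^{-1}x_0^2\ln(e/x_0)\big)^{\beta/(2\beta+3)}$.

**Example 2 (Super-smooth errors).** By Stirling's formula, Remark 1(ii) applies with $\gamma=1$ to Gamma errors of shape $\nu$, with $p,d$ as in Example 1. It applies with $\gamma=1$, $p=0$, $d=1$ to half-normal errors, and with $\gamma=2$, $p=d=0$ to log-normal errors.

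## 4. Estimation at zero

In this section only [E1] is assumed. For $n\ge3$ define
$$\lambda(\omega)=\ln\frac{G(s_*)}{|G(s_*+i\omega)|},\qquad\lambda_n=\min\{\lambda,\ln n\},\qquad S_n=\int\lambda_n(\omega)e^{-\pi|\omega|/W}d\omega.$$
The function $\lambda_n$ is even, continuous and nonnegative, and $\lambda_n(0)=0$. The sequence $S_n$ is nondecreasing. It is bounded if and only if (1.1) holds.

### 4.1. Kernel construction and estimator

We choose a kernel whose transform is small wherever $G$ is small on the line $\operatorname{Re}z=s_*$. For $|\operatorname{Re}\zeta|<W$, let
$$V(\zeta)=\frac1{2W}\int\frac{\sin(\pi\zeta/W)}{\cos(\pi\zeta/W)+\cosh(\pi v/W)}\,\lambda_n(v)\,dv.$$

**Lemma 2.** *The function $V$ is analytic and is real on the real axis. Its derivative is bounded on every closed substrip. Moreover, with constants depending only on $\beta$ and $p$:*

1. *$\operatorname{Re}V$ extends continuously to $0\le\operatorname{Re}\zeta\le W$ and takes values in $[0,\ln n]$ there, with $\operatorname{Re}V(i\omega)=0$ and $\operatorname{Re}V(W+i\omega)=\lambda_n(\omega)$;*
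2. *$cS_n\le\operatorname{Re}V(\beta+i\omega)\le CS_n$ for $|\omega|\le1$;*
3. *$|V'(i\omega)|\le C\min\{\ln n,\ e^{\pi|\omega|/W}S_n\}$.*

For $s_*<\operatorname{Re}z\le\beta+1$, define
$$\widetilde K(z)=e^{V(\beta)-V(\beta+1-z)}R(z),\qquad R(z)=\frac{Q(z)}{Q(1)}\prod_{j=1}^\ell\frac{1+j-z}j.\tag{4.1}$$
Then $|\widetilde K|\le e^{V(\beta)}|R|$. By Fatou's theorem, $\widetilde K$ has boundary values almost everywhere on $\operatorname{Re}z=s_*$. They satisfy
$$|\widetilde K(s_*+i\omega)|=e^{V(\beta)-\lambda_n(\omega)}|R(s_*+i\omega)|.\tag{4.2}$$

Put
$$L(u)=\frac1{2\pi}\int_{\{\lambda<\ln n\}}u^{-s_*-i\omega}\frac{\widetilde K(s_*+i\omega)}{G(s_*+i\omega)}\,d\omega,\qquad h=\Big(\frac{M^{1-p}\ln^dn}{A^2n}\Big)^{\frac1{2W}}.$$
With $y_n=n^{-2/s_*}$, the estimator is
$$\hat f_*(0)=\frac1{nh}\sum_{i=1}^nL(Y_i/h)\mathbf 1\{Y_i>y_n\}.\tag{4.3}$$

### 4.2. Bounds on the risk

Let
$$\Phi_n=Ah^\beta=A^{\frac{1+p}{2\beta+1+p}}\big(M^{1-p}n^{-1}\ln^dn\big)^{\frac\beta{2\beta+1+p}}.$$

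**Theorem 3.** *Assume [E1]. There is $C=C(\beta,g)$ such that, for all sufficiently large $n$,*
$$\mathcal R_n[\hat f_*;\mathscr H_0]\le C\,e^{CS_n}\,\Phi_n.$$

**Theorem 4.** *Assume [E1] and $Mr\le1$. There is $c=c(\beta,g)>0$ such that, for all sufficiently large $n$,*
$$\mathcal R_n^*[\mathscr H_0]\ge c\,e^{cS_n}\,\Phi_n.$$

If $Mr>1$, inclusion of classes gives the same lower bound with $1/r$ in place of $M$. We therefore have the following criterion for all values of the parameters.

**Corollary 1.** *Assume [E1]. If (1.1) holds, then $\mathcal R_n^*[\mathscr H_0]\asymp\Phi_n$. Otherwise*
$$\ln\big(\mathcal R_n^*[\mathscr H_0]/\Phi_n\big)\asymp S_n\to\infty.$$

**Remark 2.**

(i) Assumption [G4] of [2] includes $\int e^{\lambda(\omega)-\omega^2/2}d\omega<\infty$. This implies (1.1), because $\lambda\le\omega^2/2+e^{\lambda-\omega^2/2}$. In that case Theorem 3 gives the bound of [2, Theorem 5] with $M$ replaced by $M^{1-p}$, the power in the lower bound.

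(ii) When (1.1) fails, we determine the order of the logarithm of the loss, but not its leading constant.

The last theorem shows when the loss can occur and how large it can be.

**Theorem 5.** *Let $b_*=\beta+(3p-1)/2$ and $b\ge0$.*

1. *If [E1] holds, $\mathbb E\eta^b<\infty$ and $b>b_*$, then (1.1) holds.*
2. *If [E1] holds, $\mathbb E\eta^b<\infty$ and $b\le b_*$, then $S_n=O(\ln^\alpha n)$ for every $\alpha>(b_*-b)/W$.*
3. *If $b<b_*$ and $0<\alpha<(b_*-b)/W$, there is an error density such that $g(t)\sim c_0t^{-p}$ as $t\to0$, $\mathbb E\eta^b<\infty$, and $S_n\ge c\ln^\alpha n$ for large $n$. Here $c_0,c>0$.*

**Remark 3.**

(i) Take $b=0$ and note that $b_*<W$. Under [E1] alone, we obtain
$$\mathcal R_n^*[\mathscr H_0]=n^{-\beta/(2\beta+1+p)+o(1)}.$$

(ii) Take $g$ from part 3, and spread its mass on $(1,\infty)$ uniformly over $(1,2)$. The new density has bounded support, so its minimax risk is of order $\Phi_n$. The risk for $g$ is at least $c\,\Phi_n\exp\{c\ln^\alpha n\}$, although the two densities coincide on $(0,1)$.

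**Example 3.** Let $\eta$ be the product of a uniform variable on $[0,1]$ and an independent variable equal to $1$ or $4$ with probabilities $1/3$ and $2/3$. Then
$$G(z)=\frac{1+2\cdot4^{-z}}{3(1-z)}$$
has infinitely many zeros on $\operatorname{Re}z=s_*=1/2$, so [G4] fails. Since $\eta$ is bounded, the minimax rate at zero is nevertheless $(n^{-1}\ln n)^{\beta/(2\beta+1)}$.

## 5. Proofs of main results

In Sections 5.1 and 5.2, the constants $c,C$ do not depend on $n$, $x_0$ or $f$. In Sections 5.3 and 5.4, they depend only on $\beta$ and $g$, while $c',C'$ may also depend on $A,M,r$.

Both lower bounds use Le Cam's two-point method [13, Chapter 2] in the following form. If $f_0,f_1\in\Sigma$ and $\chi^2(f_1\star g,f_0\star g)\le1/n$, then $\mathcal R_n^*[\Sigma]\ge c|f_1(x_0)-f_0(x_0)|$ with an absolute constant $c>0$.

### 5.1. Proof of Theorem 1

**1⁰. Size of the corrections.** We have $\frac1{2\pi}\int Q(1+j+iv)\,dv=q(1)=1$. Hence (2.3) and (2.5) give $|\widetilde\chi_N(1+j)-1|\le CN^{-\beta}$ for $0\le j\le\ell$. Since $\xi=1$ or $N=1$, the coefficients of $P_1$ are $O(N^{-\beta})$.

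In particular, $\widetilde K_1$ is uniformly bounded in $|\operatorname{Re}z|\le1$. Cauchy's estimates at the fixed interpolation nodes then show that the coefficients of $P_2$ are $O(\ln^J(eN))$.

**2⁰. The norm of $L$.** We claim that
$$\int\Big|\frac{\widetilde K(s+i\omega)}{G(s+i\omega)}\Big|^2d\omega\le CND^2(N).\tag{5.1}$$

The function $\widetilde K/G$ is analytic on $\mathcal B$, and $G$ has no zeros on $\partial\mathcal B$. On $\mathcal B$ we have
$$|\widetilde K|\le C\tau^{-\delta_0}\ln^J(eN)\le CN^{1/2}.$$
By the maximum principle, the range $|\omega|\le\omega_0$ contributes at most $CN$ to (5.1).

For $|\omega|>\omega_0$ we use [E3](a). By (2.3) and the growth condition on $D$, the two correction terms contribute at most $CN$. The term $\widetilde\chi_N$ is bounded, so it contributes at most $CND^2(N)$ on $|\omega|\le N/\kappa$. For $|\omega|>N/\kappa$, (2.5) applies with $\Delta\ge|\omega|/2$, and this range contributes at most $C$. This proves (5.1).

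The same bounds show that $\widetilde K/G$ is integrable on the line. By Lemma 1, Fubini's theorem and the identity $\mathbb EY^{-z}=G(z)\mathbb EX^{-z}$,
$$\mathbb E\hat f(x_0)=x^{-1}\mathbb EK(X/x)=\int_0^\infty K(u)f(xu)\,du.$$

**3⁰. Bias.** By (3.3) and (2.2),
$$|\mathbb E\hat f(x_0)-f(x_0)|\le A'x^\beta\int_0^\infty|K(u)||u-\xi|^\beta du.$$
If $N=1$, the integral is bounded by (2.4). Otherwise $\xi=1$, and we treat the three parts of $K$ separately.

The part $\chi_N$ contributes
$$\int N|\chi(Nt)|\,|q(e^t)|\,|e^t-1|^\beta e^t\,dt\le C\int N|\chi(Nt)||t|^\beta dt\le CN^{-\beta}.$$
The part with transform $QP_1$ contributes at most $CN^{-\beta}$, by step 1⁰ and (2.4). The last part is $-\tau^{-s_*}q_2(u/\tau)$, where $\widetilde q_2=QP_2$. It contributes at most
$$\tau^{1-s_*}\int_0^\infty|q_2(v)|(1+v)^\beta dv\le C\tau^{1/2}\ln^J(eN)\le CN^{-\beta}.$$
Thus the bias is at most $C(x/N)^\beta$.

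**4⁰. Variance.** The choice of $s$ ensures that
$$H(xu)\le CH(x)u^{2s},\qquad u>0.\tag{5.2}$$
Indeed, let $xu\le1$ and put $t=\ln u/\ln(e/x)<1$. By [E1],
$$\frac{H(xu)}{H(x)}\le Cu^{2s_*}(1-t)^d=Cu^{2s}e^{2\delta_0t}(1-t)^d\le Cu^{2s}.$$
If $xu>1$, the case $u=1/x$ gives $H(xu)\le CH(1)\le CH(x)x^{-2s}\le CH(x)u^{2s}$.

Lemma 1(2), (5.2), Parseval's formula and (5.1) now yield
$$\operatorname{var}\hat f(x_0)\le\frac C{nx^2}\int_0^\infty L^2(u)H(xu)\frac{du}u\le\frac{CH(x)ND^2(N)}{nx^2}.$$
By (3.1), the right-hand side equals $C(x/N)^{2\beta}$. ∎

### 5.2. Proof of Theorem 2

**1⁰. The null density.** Let $f_0(y)=2\delta\mu(1+\mu y)^{-1-2\delta}$. For a sufficiently small fixed $\mu>0$, it belongs to $\mathscr H_{x_0,r}(A/2,\beta,M/2)$ for every $x_0$.

Clearly $[f_0\star g](y)\ge f_0(1)m(y)$. Restricting $\eta$ to a compact subinterval of $(0,\infty)$ of positive probability also gives $[f_0\star g](y)\ge c(1+y)^{-1-2\delta}$. By Lemma 1(3), $[f_0\star g](y)\ge cH(y)/y$ on $(0,1]$. Consequently,
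$$\frac1{[f_0\star g](xu)}\le\frac{Cx}{H(x)}\,(u^p+u^{1+2\delta}),\qquad u>0.\tag{5.3}$$
For $u\le1$ this follows from $H(xu)\ge cu^{1-p}H(x)$. For $1<u\le1/x$ it follows from $H(xu)\ge H(x)$, and for $u>1/x$ from $x^{2\delta}H(x)\le1$.

**2⁰. The perturbation.** We construct $\varphi$ with $\varphi(\xi)=1$, $\int_0^\infty\varphi=0$, and
$$|\varphi^{(k)}(u)|\le CN^k(1+u)^{-3},\qquad0\le k\le\ell+1,\tag{5.4}$$
$$\int_0^\infty[\varphi\star g]^2(u)\,(u^p+u^{1+2\delta})\,du\le\frac C{ND^2(N)}.\tag{5.5}$$
By Parseval's formula, (5.5) is a bound on $\int|\widetilde\varphi\,\widetilde g|^2(\sigma+i\omega)\,d\omega$ for $\sigma\in\{1-s_*,1+\delta\}$. These are the two lines covered by [E3](b).

If $N=1$, take a fixed smooth function that equals one on $[0,1]$, vanishes on $[3,\infty)$, and has integral zero.

If $N>1$, then $\xi=1$. Fix an even real Schwartz function $\psi$ with $\psi(0)=1$ and with $\widehat\psi$ supported in $2\kappa\le|v|\le3\kappa$. Put
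$$\varphi(u)=N^{-1}\big[\psi_N(u)-a_Nq(u)\ln u\big],\qquad a_N=\widetilde\psi_N(1)/Q'(1).$$
Here $Q'(1)=\theta\sin\theta\,Q(1)\ne0$, and $Q'$ is the Mellin transform of $q(u)\ln u$. Hence $\varphi(1)=1$ and $\int\varphi=0$. By (2.5), $|a_N|\le C\exp\{-e^{\theta N}/8\}$. The bound (5.4) follows from (2.4).

On both lines, Parseval's formula gives $\int|\widetilde\psi_N|^2d\omega\le CN$. For $|\omega|\ge\kappa N$ we have $|\widetilde g|\le B/D(N)$. For $|\omega|<\kappa N$, (2.5) applies with $\Delta\ge N$. Therefore
$$\int|\widetilde\varphi\,\widetilde g|^2d\omega\le\frac C{N^2}\Big[\frac N{D^2(N)}+N\exp\{-e^{\theta N}/4\}\Big]\le\frac C{ND^2(N)},$$
which proves (5.5).

**3⁰. Conclusion.** Let $f_1=f_0+\vartheta v$, where $v(y)=(x/N)^\beta\varphi(y/x)$. Since $x\le1$, (5.4) gives
$$|v^{(k)}(y)|\le C(x/N)^{\beta-k}(1+y)^{-3},\qquad 0\le k\le\ell+1.$$
In particular,
$$|v^{(\ell)}(y)-v^{(\ell)}(y')|\le C(x/N)^{\beta-\ell}\min\{1,N|y-y'|/x\}\le C|y-y'|^{\beta-\ell}.$$
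Thus $f_1$ is a density in $\mathscr H_{x_0}$ when the constant $\vartheta>0$ is small. By (5.3), (5.5) and (3.1),
$$\chi^2(f_1\star g,f_0\star g)\le C\vartheta^2\Big(\frac xN\Big)^{2\beta}\frac{x^2}{H(x)}\frac1{ND^2(N)}=\frac{C\vartheta^2}n.$$
Since $f_1(x_0)-f_0(x_0)=\vartheta(x/N)^\beta$, the theorem follows. ∎

### 5.3. Proof of Theorem 3

Put $B_n=e^{V(\beta)}(1+S_n)$. By Lemma 2, $B_n\le e^{CS_n}$.

**1⁰. The kernel.** Let $K$ be the inverse Mellin transform of (4.1). By Cauchy's theorem it can be computed on any line $\operatorname{Re}z\in(s_*,\beta+1]$. By dominated convergence it can also be computed on $\operatorname{Re}z=s_*$.

For fixed $n$, therefore, $K(u)=O(\min\{u^{-s_*},u^{-\beta-1}\})$. Since $\ell<\beta$,
$$\int_0^\infty K(u)u^j\,du=\widetilde K(1+j)=\mathbf 1\{j=0\},\qquad0\le j\le\ell.$$

The function $k(t)=e^{(\beta+1)t}K(e^t)$ is given by
$$k(t)=\frac{e^{V(\beta)}}{2\pi}\int e^{-i\omega t}e^{-V(-i\omega)}R(\beta+1+i\omega)\,d\omega.$$
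Here $|e^{-V(-i\omega)}|=1$. Plancherel's theorem, Lemma 2(3) and (2.3) give $\int(1+t^2)k^2(t)\,dt\le CB_n^2$. By (2.2) and the Cauchy–Schwarz inequality,
$$\Big|\int_0^\infty K(u)f(hu)\,du-f(0)\Big|\le Ah^\beta\int|k|+A'h^\beta\int_{\ln(r/h)}^\infty|k|\le CB_nh^\beta\Big(A+\frac{A'}{\sqrt{\ln(r/h)}}\Big).$$
For large $n$ this is at most $CB_n\Phi_n$.

**2⁰. The two truncations.** On $\{\lambda<\ln n\}$, (4.2) gives $|\widetilde K/G|=e^{V(\beta)}|R|/G(s_*)$. Hence
$$L(u)=u^{-s_*}k_1(\ln u),\qquad\|k_1\|_\infty+\|k_1\|_2+\|k_1'\|_2\le CB_n.\tag{5.6}$$

On $\{\lambda\ge\ln n\}$, (4.2) gives $|\widetilde K|=e^{V(\beta)}|R|/n$. By Fubini's theorem and Lemma 1(1),
$$h^{-1}\big|\mathbb EL(Y/h)-\mathbb EK(X/h)\big|\le C'B_nh^{s_*-1}/n.$$
Since $3s_*/2<1-p$, we also have
$$h^{-1}\mathbb E\big[|L(Y/h)|\mathbf 1\{Y\le y_n\}\big]\le CB_nh^{s_*-1}y_n^{s_*/2}\,\mathbb EY^{-3s_*/2}\le C'B_nh^{s_*-1}/n.$$
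Now $h^{s_*-1}/n=h^\beta/(nh^W)=o(h^\beta)$. Together with step 1⁰, this bounds the bias of $\hat f_*(0)$ by $CB_n\Phi_n$ for large $n$.

**3⁰. Variance.** For large $n$, [E1] gives $H(t)\le Ct^{1-p}\ln^dn$ for all $t\ge My_n$. Split the range of $Y$ into the intervals $(he^j,he^{j+1}]$, $j\in\mathbb Z$. By Lemma 1(1) and $2s_*=1-p$,
$$\begin{aligned}\mathbb E\big[L^2(Y/h)\mathbf 1\{Y>y_n\}\big]&\le\sum_{j:\,he^{j+1}>y_n}e^{-2s_*j}H(Mhe^{j+1})\sup_{[j,j+1]}k_1^2\\&\le C(Mh)^{1-p}\ln^dn\sum_j\sup_{[j,j+1]}k_1^2.\end{aligned}$$
The Sobolev inequality on unit intervals and (5.6) bound the last sum by $CB_n^2$. Hence
$$\operatorname{var}\hat f_*(0)\le CB_n^2\,\frac{M^{1-p}\ln^dn}{nh^{1+p}}=CB_n^2\Phi_n^2.\qquad∎$$

### 5.4. Proof of Theorem 4

We need the following inequality of Harnack type.

**Lemma 3.** *Let $G$ be analytic and bounded in an open vertical strip of width $w$ containing $s_*$. There is $C$, independent of $n$, such that*
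$$\int_{\omega'-1}^{\omega'+1}\lambda_n(v)\,dv\le Ce^{\pi|\omega-\omega'|/w}\,[1+\lambda_n(\omega)],\qquad\omega,\omega'\in\mathbb R.$$

**1⁰. Smoothing of $V$.** Apply Lemma 3 in the strip $0<\operatorname{Re}z<3s_*/2$ and sum over unit intervals. This gives
$$\int\lambda_n(\omega+v)e^{-v^2}dv\le C_*[1+\lambda_n(\omega)].\tag{5.7}$$
For $0<\epsilon_0\le1/C_*$, define the entire function
$$U(\zeta)=\epsilon_0\int V(iv)e^{(iv-\zeta)^2}dv.$$
For $|\operatorname{Re}\zeta|<W$, a contour shift gives $U(\zeta)=\epsilon_0\int V(\zeta+iv)e^{-v^2}dv$. Thus $U$ is real on the real axis. Lemma 2 and (5.7) imply
$$\operatorname{Re}U(i\omega)=0,\qquad\operatorname{Re}U(W+i\omega)\le1+\lambda(\omega),\qquad U(\beta)\ge c\epsilon_0S_n.\tag{5.8}$$
The middle inequality is obtained by letting $\operatorname{Re}\zeta\uparrow W$.

Integration by parts gives $U'(\zeta)=\epsilon_0\int V'(iv)e^{(iv-\zeta)^2}dv$. By Lemma 2(3), $|U'|\le C\epsilon_0\ln n$ for $0\le\operatorname{Re}\zeta\le\beta+3$. In this strip, therefore,
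$$|e^{U(\zeta)}|\le n^\epsilon,\qquad\epsilon=C\epsilon_0.\tag{5.9}$$
We fix $\epsilon_0=\epsilon_0(\beta,g)$ so small that
$$2W\epsilon<\min\{\beta-\ell,\ s_*/2\}.\tag{5.10}$$

**2⁰. The perturbation.** Let
$$F(z)=e^{U(z+\beta)}\frac{(1-z)Q(z)}{zQ(0)},\qquad\varphi(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}u^{-z}F(z)\,dz,\quad0<\sigma\le3.$$
The integral does not depend on $\sigma$, and $\widetilde\varphi=F$ for $0<\operatorname{Re}z<3$. In particular, $\int\varphi=F(1)=0$. Moving the line across the pole at zero gives
$$\varphi(u)=e^{U(\beta)}+\frac1{2\pi i}\int_{\operatorname{Re}z=-\beta}u^{-z}F(z)\,dz.$$
On the new line $|e^{U(z+\beta)}|=1$. Hence
$$\varphi(0)=e^{U(\beta)},\qquad\big|(\varphi-\varphi(0))^{(k)}(u)\big|\le Cu^{\beta-k},\quad0\le k\le\ell+1.$$

It follows that $\varphi\in C^\ell[0,\infty)$ and
$$|\varphi^{(\ell)}(u')-\varphi^{(\ell)}(u)|\le C(u'-u)^{\beta-\ell},\qquad0\le u<u'.\tag{5.11}$$
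To see this, use $k=\ell+1$ when $u'\le2u$, and $k=\ell$ otherwise. Using the line $\sigma=3$ for $u\ge1$, together with (5.9), we also get
$$|\varphi^{(k)}(u)|\le Cn^\epsilon(1+u)^{-3},\qquad0\le k\le\ell.\tag{5.12}$$

Finally, $|\widetilde g(1-s_*+i\omega)|=G(s_*)e^{-\lambda(\omega)}$ and $1-s_*+\beta=W$. By (5.8), $|F\widetilde g|\le C|Q|$ on the line $\operatorname{Re}z=1-s_*$. Parseval's formula gives
$$\int_0^\infty[\varphi\star g]^2(u)\,u^p\,du\le C.\tag{5.13}$$

**3⁰. The hypotheses.** Because $\eta$ may have no positive moment, we let the null density depend on $n$. Let $Z$ be independent of $\eta$ with density $2(1+u)^{-3}$, and let $\rho$ be the density of $hZ\eta$. This density is nonincreasing, so $\rho(y)\le1/y$.

Fix $t_0>0$ with $\mathbb P(t_0\le\eta\le2t_0)>0$, and put
$$f_0(y)=\begin{cases}M/2,&0\le y\le1/M,\\ \frac14\min\{M,t_0\rho(t_0y)\}+\mu/(My^2),&y>1/M.\end{cases}$$
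The number $\mu\in[1/4,1/2]$ is chosen so that $\int f_0=1$. Then $f_0$ is constant on $[0,r]$, and $c'(1+y)^{-2}\le f_0(y)\le3M/4$.

Let
$$f_1(y)=f_0(y)+\vartheta Ah^\beta\varphi(y/h).$$
By (5.10), $n^\epsilon h^{\beta-\ell}\to0$. Hence (5.11) and (5.12) show that $f_0,f_1\in\mathscr H_0$ for a sufficiently small $\vartheta=\vartheta(\beta,g)$ and all large $n$.

**4⁰. The divergence.** Split the integral defining $\chi^2(f_1\star g,f_0\star g)$ at $y_*=h^{s_*}$. Denote the parts over $(0,y_*]$ and $(y_*,\infty)$ by $I_1$ and $I_2$.

For $y\le y_*$ and large $n$, Lemma 1(3) gives
$$[f_0\star g](y)\ge\tfrac M2m(My)\ge cM^{1-p}y^{-p}\ln^dn.$$
By (5.13),
$$I_1\le\frac{C\vartheta^2A^2h^{2\beta+1+p}}{M^{1-p}\ln^dn}=\frac{C\vartheta^2}n.$$

Next, $f_0(y)\ge\frac14\min\{M,t_0\rho(t_0y)\}$ for all $y>0$. Restricting $\eta$ to $[t_0,2t_0]$ and using the monotonicity of $\rho$, we get $f_0\star g\ge c'\min\{1,\rho\}$. By (5.12), $|(f_1-f_0)\star g|\le C'n^\epsilon h^{\beta+1}\rho$. Therefore
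$$I_2\le C'n^{2\epsilon}h^{2\beta+2}\int_{y_*}^\infty\frac{\rho^2}{\min\{1,\rho\}}\le\frac{C'n^{2\epsilon}h^{2\beta+2}}{y_*}=C'n^{2\epsilon}h^{s_*}h^{2W}.$$
By (5.10), this is $o(1/n)$.

For small $\vartheta$ and large $n$, the divergence is thus at most $1/n$. By (5.8),
$$f_1(0)-f_0(0)=\vartheta Ah^\beta e^{U(\beta)}\ge\vartheta\,\Phi_ne^{cS_n}.\qquad∎$$

### 5.5. Proof of Theorem 5

Note that $b_*=W-(1-p)$.

**1⁰. Parts 1 and 2.** Let $\mathbb E\eta^b<\infty$ and $b+s_*<w<b+1-p$. Then $G$ is analytic and bounded in $-b<\operatorname{Re}z<w-b$. Lemma 3 with $\omega=0$ gives
$$S_n\le C\sum_{j\ge0}\min\{\ln n,\ e^{\pi j/w}\}\,e^{-\pi j/W}.$$

If $b>b_*$, we can take $w>W$, and the sum is bounded. If $b\le b_*$, then $w<W$. Splitting the sum at $j=(w/\pi)\ln\ln n$ gives $S_n\le C(\ln n)^{1-w/W}$. It remains to take $w$ close to $b+1-p$.

**2⁰. Part 3.** Put $a=1-p$, $w=(1-\alpha)W$ and $z_0=(a-b)/4$. Then $w>a+b$, so the open strip $|\operatorname{Re}z-z_0|<w/4$ contains $[-b/2,a/2]$. Define
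$$\Theta(z)=\frac{\exp\{-\cos(2\pi(z-z_0)/w)\}}{a/2-z},\qquad k(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=a/4}e^{-zt}\Theta(z)\,dz.$$
On each closed substrip, away from the pole,
$$|\Theta(s+i\omega)|\le C\exp\{-ce^{2\pi|\omega|/w}\}.$$
We may therefore shift the line to the right past the pole, or to the left past $-b/2$. For some $c_1,\epsilon>0$ this gives
$$k(t)\sim c_1e^{-at/2}\quad(t\to\infty),\qquad k(t)=O\big(e^{(b/2+\epsilon)t}\big)\quad(t\to-\infty).$$

Let $-\ln\eta$ have density $k^2/\|k\|_2^2$. Then $g(t)\sim c_0t^{-p}$ as $t\to0$, and $\mathbb E\eta^b<\infty$. Since $s_*=a/2$, the convolution theorem gives
$$G(s_*+i\omega)=\frac1{2\pi\|k\|_2^2}\int\Theta\big(\tfrac a4+iv\big)\,\Theta\big(\tfrac a4+i(\omega-v)\big)\,dv.$$
At least one of $|v|$ and $|\omega-v|$ is at least $|\omega|/2$. Hence $|G(s_*+i\omega)|\le C\exp\{-ce^{\pi|\omega|/w}\}$.

It follows that $\lambda_n(\omega)=\ln n$ for $|\omega|\ge(w/\pi)\ln\ln n+C$. Integrating over this set gives $S_n\ge c(\ln n)^{1-w/W}=c\ln^\alpha n$. ∎

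## 6. Proofs of auxiliary results

### 6.1. Proof of Lemma 1

Conditionally on $\eta$, the probability that $X\le y/\eta$ is at most $\min\{1,My/\eta\}$. Also $\mathbb EX^{-s}\le1+M/(1-s)$ and $\mathbb EY^{-s}=G(s)\mathbb EX^{-s}$. This proves part 1.

For part 2, write $f_Y(y)=\int f(y/t)g(t)t^{-1}dt$. The range $t>y$ contributes at most $Mm(y)\le MH(y)/y$. For $t\le y$, [E2] gives $g(t)\le CH(y)/t$. This range therefore contributes at most
$$CH(y)\int_0^yf(y/t)t^{-2}dt\le CH(y)/y.$$

For part 3, [E1] provides $\Lambda>1$ such that $H(\Lambda y)\ge2H(y)$ for all small $y$. Since $m$ is nonincreasing,
$$H(y)\le H(\Lambda y)-H(y)\le\Lambda y\,m(y).\qquad∎$$

### 6.2. Proof of Lemma 2

The integral defining $V$ converges locally uniformly, so $V$ is analytic. It is clearly real on the real axis. The addition formula for the tangent gives
$$V(\zeta)=\frac1{4W}\int\Big[\tan\frac{\pi(\zeta-iv)}{2W}+\tan\frac{\pi(\zeta+iv)}{2W}\Big]\lambda_n(v)\,dv.$$
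Since $\lambda_n$ is even, it follows that
$$\operatorname{Re}V(t+i\omega)=\frac1{2W}\int\frac{\sin(\pi t/W)\,\lambda_n(v)}{\cos(\pi t/W)+\cosh(\pi(\omega-v)/W)}\,dv,$$
$$V'(\zeta)=\frac\pi{4W^2}\int\frac{\lambda_n(v)}{\cos^2(\pi(\zeta-iv)/(2W))}\,dv.$$

The first kernel is the Poisson kernel of the strip $0<t<W$ for its right edge. It is positive, has mass $t/W$, and concentrates at $v=\omega$ as $t\uparrow W$. This gives part 1. For $t=\beta$ and $|\omega|\le1$ it is comparable to $e^{-\pi|v|/W}$, which gives part 2.

The second formula shows that $V'$ is bounded on closed substrips. It also gives
$$|V'(i\omega)|\le C\int e^{-\pi|\omega-v|/W}\lambda_n(v)\,dv,$$
and part 3 follows. ∎

### 6.3. Proof of Lemma 3

Let $B_0$ be the supremum of $|G|$ in the strip, and put $C_0=\ln(B_0/G(s_*))\ge0$. The function
$$u(z)=\min\{\ln(B_0/|G(z)|),\ C_0+\ln n\}$$
is nonnegative and superharmonic, and $u(s_*+i\omega)=C_0+\lambda_n(\omega)$.

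Translate the strip to $0<\operatorname{Re}z<w$, and let $a$ be the image of $s_*$. It suffices to prove
$$\int_{\omega'-1}^{\omega'+1}u(a+iv)\,dv\le Ce^{\pi|\omega-\omega'|/w}u(a+i\omega)\tag{6.1}$$
for every nonnegative superharmonic function $u$ in this strip, with $C=C(a,w)$.

The Green function of the strip with pole $\zeta=t+iy$ satisfies
$$\Gamma(a+iv,\zeta)=\frac12\ln\Big[1+\frac{2\sin(\pi a/w)\sin(\pi t/w)}{\cosh(\pi(v-y)/w)-\cos(\pi(a-t)/w)}\Big].$$
The denominator is at most $2e^{\pi|v-y|/w}$. Hence
$$\Gamma(a+i\omega,\zeta)\ge c\sin(\pi t/w)\,e^{-\pi|\omega-y|/w}.$$

If $|a+iv-\zeta|\ge\frac12\min\{a,w-a\}$, the denominator is at least $ce^{\pi|v-y|/w}$. Otherwise $\sin(\pi t/w)\ge c$, and $\Gamma\le C+\big|\ln|v-y|\big|$, which is locally integrable in $v$. Thus
$$\int_{\omega'-1}^{\omega'+1}\Gamma(a+iv,\zeta)\,dv\le C\sin(\pi t/w)\,e^{-\pi|\omega'-y|/w}.$$
These two bounds prove (6.1) for $\Gamma(\cdot,\zeta)$, uniformly in $\zeta$. By integration, (6.1) holds for all Green potentials.

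By the Riesz decomposition theorem, a nonnegative superharmonic function dominated by a Green potential is itself a Green potential [1, Chapter 4]. So, for a fixed $\zeta$, the functions $\min\{u,j\Gamma(\cdot,\zeta)\}$ are Green potentials. They increase to $u$ as $j\to\infty$, and monotone convergence gives (6.1). ∎
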